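# Pseudo-Endomorphism Monoids of Graphical Models and Optimal Lifted MAP Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce the *pseudo-endomorphism monoid* of a graphical model with tied parameters. It contains the automorphism group, and its orbits determine exactly how far MAP inference can be lifted. For the marginal polytope and for every level of the Sherali–Adams and Lasserre hierarchies, a partition of the nodes and factor scopes is a lifting partition for all state spaces and all tied parameters if and only if it is finer than the orbit partition of the monoid. At each fixed Sherali–Adams level, which covers the local and cycle relaxations, these orbits can be computed in polynomial time. They are always at least as coarse as the automorphism orbits and the Weisfeiler–Leman classes used in earlier work. Beyond the local relaxation, there are bounded-degree graphs on which those partitions give no reduction while our lifted program has constant size. We also establish limits: computing the orbits for exact MAP inference is NP-hard, recognizing lifting partitions for binary states alone is coNP-hard, and for exact marginals the automorphism group is already optimal.

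## 1 Introduction

Lifted inference reduces a variational problem by forcing groups of its variables to be equal. Bui, Huynh and Riedel [5] proved that the orbits of the automorphism group of a model can be merged in this way without changing the optimum. Their result covers exact inference and every MAP relaxation that depends only on the graph. Later work found coarser partitions for linear relaxations. Color refinement lifts the local relaxation and linear programs in general [9, 13], and Mladenov, Kersting and Globerson [15] showed that the higher-dimensional Weisfeiler–Leman algorithm lifts the Sherali–Adams hierarchy; see also [1]. These results give sufficient conditions. They do not say which partitions are lifting partitions, or whether there is a best one.

Automorphisms and Weisfeiler–Leman equivalence both preserve counts of substructures, and a maximization problem does not need this. A random map of the model into itself, even one that is far from injective, preserves the MAP objective as long as it preserves the weight of each factor on average. For a relaxation, the random map need not exist globally. It only has to be a feasible point of the relaxation, with the nodes of the model serving as states.

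In this paper we show that these *pseudo-endomorphisms* form a compact convex monoid whose orbits are the unique coarsest lifting partition valid for all state spaces (theorem 4.2). For the standard hierarchies, this replaces the sufficient condition of [5, Theorem 5.1] by a necessary and sufficient one. At a fixed Sherali–Adams level the orbits can be computed in polynomial time (theorem 7.1), and they reduce the auxiliary variables of the relaxation as well (theorem 4.3). For every level $k\ge3$, there are models on which the automorphism group and the Weisfeiler–Leman algorithm keep all $n^k$ tuples of nodes separate, while our program has a single table (theorem 6.2).

The lifting results hold for every finite state space. The matching lower bound uses as many states as there are nodes, and theorem 7.3 shows that no polynomial-time characterization exists for binary states alone unless P = NP.

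Several ingredients come from the study of constraint satisfaction. For exact inference, our pseudo-endomorphisms are the marginals of the inverse fractional homomorphisms of Carbonnel, Romero and Živný [8] from a structure to itself, and our lower bound adapts their duality argument. Such maps are combined with Sherali–Adams solutions in [20], and with Weisfeiler–Leman equivalence in [3]. Ortiz and Paulsen [16] use idempotents of convex semigroups of correlations to define quantum cores of graphs.

## 2 Background on Tuples, Markov Chains and Weisfeiler–Leman Classes

We call a partition *finer* than another if each of its cells lies inside a cell of the other; the two may be equal. Measures on finite sets are written as row vectors.

Fix an integer $k\ge2$. For a finite set $Y$, let $T(Y)=Y\cup Y^2\cup\dots\cup Y^k$. An *index map* is any function $\sigma:\{1,\dots,p\}\to\{1,\dots,r\}$ with $1\le p,r\le k$. It sends $y\in Y^r$ to $y^\sigma=(y_{\sigma(1)},\dots,y_{\sigma(p)})$, so it may reorder, delete or repeat entries. We write $C^\sigma$ for the image of a set $C\subset Y^r$, and $\mu^\sigma$ for the image of a measure $\mu$. Functions on $Y$ are applied to tuples entry by entry.

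We use one standard fact about finite Markov chains [11]. If $z$ is a stochastic matrix with positive diagonal, then $z^t$ converges to a matrix $e$. Each closed communicating class $O$ carries a distribution $p_O$ with support exactly $O$. The rows of $e$ indexed by $O$ equal $p_O$, and every row of $e$ is a convex combination of these distributions.

Two tuples of the same length in a finite relational structure are *$\mathrm{WL}_k$-equivalent* if they satisfy the same formulas of first-order logic with counting quantifiers and $k$ variables. On graphs, this is the equivalence computed by the $(k-1)$-dimensional Weisfeiler–Leman algorithm [7]. The $\mathrm{WL}_2$ classes of nodes are those of color refinement. They form the coarsest *equitable* partition, in which nodes of one cell have equally many neighbors in each cell.

## 3 Pseudo-Symmetry of a Tied Family

### 3.1 Templates and Tied Parameters

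A template records where the factors of a model lie and which of them share a table.

**Definition 3.1.** A *template* on a set $V$ of $n$ nodes is a list $w=(w_1,\dots,w_s)$ of weight functions $w_j:V^{r_j}\to\mathbb Q_{\ge0}$, with $1\le r_j\le k$. A tuple $a$ with $w_j(a)>0$ is a *scope* of type $j$. We assume that scopes have distinct entries and that every node lies in a scope. A *cluster* is a nonempty tuple obtained from a scope by deleting and reordering entries.

Given a finite state space $X$, a *tied parameter* is a list $\theta$ of tables $\theta_j:X^{r_j}\to\mathbb R$. It defines the distribution on assignments $x:V\to X$ given by
$$
\mathcal F(x\mid\theta)\propto\exp\sum_j\sum_a w_j(a)\,\theta_j(x(a)).
$$
The automorphism group $\mathbb A[w]$ consists of the permutations of $V$ that preserve every $w_j$. The *homogeneous template* of a graph has $w_1\equiv1$ on nodes and $w_2$ equal to the adjacency matrix. Its clusters are the nodes and the arcs (oriented edges).

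In [5], a model is given by features $\phi_i$ and a parameter-tying partition $\Delta$ of the features. The group $\mathbb A_\Delta[\mathcal F]$ consists of the pairs of permutations $(\pi,\gamma)$ such that $\phi_{\gamma(i)}(x)=\phi_i(x\circ\pi)$ and $\gamma$ preserves each cell of $\Delta$. Templates cover this setting.

**Proposition 3.2.** *Let $X$ be finite, let each feature depend on between $1$ and $k$ variables, and let each variable occur in a feature. There is a template $w$, whose scopes are the orderings of the feature scopes, such that:*

1. *every parameter that is constant on the cells of $\Delta$ gives the same objective, on assignments and on pseudo-marginals, as some tied parameter of $w$;*
2. *$\pi\in\mathbb A[w]$ whenever $(\pi,\gamma)\in\mathbb A_\Delta[\mathcal F]$.*

### 3.2 Composable Outer Bounds

For finite sets $U$ and $X$, the *Sherali–Adams polytope* $\mathrm{SA}_k(U,X)$ consists of the families $\tau=(\tau_a)_{a\in T(U)}$ in which $\tau_a$ is a distribution on $X^r$ for $a\in U^r$, and
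$$
\tau_{a^\sigma}=\tau_a^\sigma\qquad\text{for all tuples $a$ and index maps }\sigma. \tag{3.1}
$$
An assignment $x:U\to X$ gives the point $\delta^x$, where $\delta^x_a$ is the point mass at $x(a)$. The convex hull of these points is the *marginal polytope* $\mathcal M(U,X)$. For $k=2d$, the *Lasserre bound* consists of those $\tau\in \mathrm{SA}_k(U,X)$ for which the matrix with entries $\tau_{ab}(tt')$, indexed by $(a,t),(b,t')\in U^d\times X^d$, is positive semidefinite.

For a pairwise model on a graph $G$, the projection of $\mathrm{SA}_2$ to the clusters is $\mathrm{LOCAL}(G)$ [22]. For binary states, the projection of $\mathrm{SA}_3$ is the cycle relaxation $\mathrm{CYCLE}(G)$ of [21]. This is Barahona's theorem [2] that the metric polytope of a graph is the projection of that of the complete graph, applied to $G$ with an apex node added.

We regard $\tau$ as a block-diagonal stochastic matrix with rows $T(U)$ and columns $T(X)$. Points can then be multiplied: $(z\tau)_a=\sum_b z_a(b)\tau_b$. Note that $\delta^x\delta^y=\delta^{y\circ x}$.

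**Definition 3.3.** A *composable outer bound* assigns to all nonempty finite sets $U,X$ a compact convex set with $\mathcal M(U,X)\subset\mathrm{OUTER}(U,X)\subset\mathrm{SA}_k(U,X)$, such that $z\tau\in\mathrm{OUTER}(U,X)$ whenever $z\in\mathrm{OUTER}(U,Y)$ and $\tau\in\mathrm{OUTER}(Y,X)$.

**Proposition 3.4.** *The marginal polytope, the Sherali–Adams polytope and the Lasserre bound are composable.*

Let $w\tau$ denote the list of vectors $w_j\tau=\sum_a w_j(a)\tau_a$. The relaxed MAP problem is
$$
\max_{\tau\in\mathrm{OUTER}(V,X)}\langle\theta,w\tau\rangle . \tag{3.2}
$$
It is exact MAP inference when $\mathrm{OUTER}=\mathcal M$.

### 3.3 Pseudo-Endomorphism Monoid of a Template

We now take the state space to be $V$ itself.

**Definition 3.5.** Let $\mathrm{OUTER}$ be composable. The *pseudo-endomorphism monoid* of $w$ is
$$
\mathrm{End}[w,\mathrm{OUTER}]=\{z\in\mathrm{OUTER}(V,V)\mid wz=w\}.
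$$
We abbreviate it to $\mathrm{End}$, and write $\mathrm{End}_k$ when $\mathrm{OUTER}=\mathrm{SA}_k$.

This set is compact, convex and closed under multiplication. It contains $\delta^\pi$ for every $\pi\in\mathbb A[w]$, and in particular the identity matrix.

Write $a\to b$ if $z_a(b)>0$ for some $z\in\mathrm{End}$. This relation on $T(V)$ is reflexive and transitive. A tuple $a$ is *recurrent* if $a\to b$ always implies $b\to a$, and its *orbit* is then $\{b\mid a\to b\}$. The orbits partition the recurrent tuples.

**Example.** Take the homogeneous template of the disjoint union of a 4-cycle and a 6-cycle. Fix a proper 2-coloring, and send the two color classes to the two ends of a uniformly random arc. Each node goes to a uniform node and each arc to a uniform arc, so the marginals of this random map form a pseudo-endomorphism. There is therefore one orbit of nodes and one of arcs, even for $\mathrm{OUTER}=\mathcal M$. The automorphism group has two of each.

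The next theorem provides a substitute for averaging over a group.

**Theorem 3.6.** *There are an element $e\in\mathrm{End}$ and, for each orbit $O$, a distribution $p_O$ with support $O$, such that:*

1. *$e_a=p_O$ for $a\in O$, and $e_a=\sum_O e_a(O)\,p_O$ for every tuple $a$;*
2. *$w_j=\sum_O w_j(O)\,p_O$ for every $j$;*
3. *for every orbit $O$ and index map $\sigma$, the set $O^\sigma$ is an orbit and $p_O^\sigma=p_{O^\sigma}$;*
4. *every cluster is recurrent, and its orbit consists of clusters.*

## 4 Optimal Lifting Framework

### 4.1 The Coarsest Lifting Partition

In all partitions of tuples below, the tuples of one cell have the same length.

**Definition 4.1.** A partition $\varphi$ of the clusters is a *lifting partition* for $\theta$ if (3.2) has an optimal solution with $\tau_a=\tau_b$ whenever $a$ and $b$ lie in the same cell of $\varphi$.

This is the notion of [5], applied to the partition of the overcomplete features that identifies $a{:}t$ with $b{:}t$ for every tuple of states $t$. Let $\varphi^*$ be the partition of the clusters into orbits of $\mathrm{End}$. Our main result follows.

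**Theorem 4.2.** *Let $w$ be a template on $n$ nodes, and let $\mathrm{OUTER}$ be composable.*

1. *For every state space and every tied parameter, $\varphi^*$ is a lifting partition.*
2. *If $|X|\ge n$, then a partition is a lifting partition for all tied parameters over $X$ if and only if it is finer than $\varphi^*$.*
3. *If $|X|\ge n$ and $\mathrm{OUTER}(V,V)$ is a polytope, there is a single tied parameter $\theta^*$ with the following property. In every optimal solution, $\tau_a$ and $\tau_b$ have disjoint supports whenever $a$ and $b$ lie in different orbits.*

By part 2, no method that chooses its partition from the template alone can merge more than $\varphi^*$ does. By part 3, for polyhedral bounds even a method that inspects the parameter cannot do better in the worst case, on any template.

**Remark.** Part 1 extends to bounds that are not composable. Fix $X$, and let $P$ be any compact convex set of pseudo-marginals on the clusters that is invariant under $\mathbb A[w]$. By theorem 3.6(4), $\mathrm{End}_k$ acts on such pseudo-marginals. The set $\{z\in\mathrm{End}_k\mid zP\subset P\}$ is a compact convex monoid containing the automorphisms. The proofs of theorem 3.6 and of part 1 apply to it unchanged, so its orbits lift the MAP problem over $P$. With proposition 3.2, this recovers [5, Theorem 5.1] for all compact convex outer bounds.

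### 4.2 The Lifted Linear Program

Most variables of $\mathrm{SA}_k$ are usually auxiliary, in that they belong to tuples that are not clusters. The monoid reduces these too. Each orbit needs one table, and tuples that are not recurrent need none.

**Theorem 4.3.** *For $\mathrm{OUTER}=\mathrm{SA}_k$, problem (3.2) has the same value as the following linear program, which has one distribution $\bar\tau_O$ on $X^r$ for each orbit $O\subset V^r$:*
$$
\max\ \sum_j\sum_{O\subset V^{r_j}} w_j(O)\,\langle\theta_j,\bar\tau_O\rangle
\qquad\text{subject to}\qquad \bar\tau_{O^\sigma}=\bar\tau_O^\sigma\ \text{ for all }O,\sigma. \tag{4.1}
$$
*An optimal $\bar\tau$ gives an optimal ground solution $\tau_a=\sum_O e_a(O)\bar\tau_O$. In particular, each cluster receives the table of its orbit.*

Instead of equating tables, one could express every ground table as a fixed linear combination of a few tables. This gains nothing. Call a subspace $L\subset\mathbb R^{V^r}$ *lossless* if, for every tied parameter, (3.2) has an optimal solution whose columns $a\mapsto\tau_a(t)$, $t\in X^r$, all lie in $L$.

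**Theorem 4.4.** *If $\mathrm{OUTER}$ is composable and $|X|\ge n$, then the least dimension of a lossless subspace of $\mathbb R^{V^r}$ is the number of orbits in $V^r$.*

Permenter and Parrilo [17] compute a minimal subspace for a cone program among those whose orthogonal projections satisfy certain invariance conditions. Theorem 4.4 assumes no such conditions, and $e$ is in general not an orthogonal projection.

### 4.3 Marginal Inference

The same orbits lift concave approximations to marginal inference. Consider an objective
$$
J(\tau)=\sum_j\sum_a w_j(a)\,g_j(\tau_a),
$$
where each $g_j$ is continuous on the probability simplex and differentiable on its relative interior. The individual $g_j$ need not be concave. The tree-reweighted objective has this form when the template includes the all-ones node weights and the edge appearance probabilities.

**Theorem 4.5.** *If $J$ is concave on $\mathrm{OUTER}(V,X)$, then $J(e\tau)\ge J(\tau)$ for every $\tau$ in this set. Hence $J$ has a maximizer that is constant on each orbit.*

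Results of this kind are known for automorphism orbits [6] and for equitable partitions [14]; see [24] for other convex programs. The exact entropy is not a sum of local terms, and for it the group of [5] cannot be improved. The proof of this follows the homomorphism counting argument of Lovász [12].

**Theorem 4.6.** *Let $|X|\ge n$. Two clusters have the same exact marginal under $\mathcal F(\cdot\mid\theta)$ for all tied $\theta$ if and only if they lie in the same orbit of $\mathbb A[w]$.*

## 5 Equitable Partitions and the Local Polytope

We next place the earlier partitions within this framework. Let $u_C$ be the uniform distribution on a set $C$.

**Definition 5.1.** A partition of $T(V)$ is *$k$-equitable* if every $w_j$ is constant on its cells and, for every cell $C$ and index map $\sigma$, the set $C^\sigma$ is a cell and $u_C^\sigma=u_{C^\sigma}$.

To define the Weisfeiler–Leman classes of a template, we use one relation for each type and each positive value of its weight function.

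**Proposition 5.2.** *The orbits of any subgroup of $\mathbb A[w]$ on $T(V)$ form a $k$-equitable partition, and so do the $\mathrm{WL}_l$ classes for any $l\ge k$. Each orbit of $\mathrm{End}_k$ is a union of cells of any given $k$-equitable partition.*

At the lowest level, the monoid agrees with the known answer.

**Theorem 5.3.** *For the homogeneous template of a graph, the node orbits of $\mathrm{End}_2$ form the coarsest equitable partition.*

This is a variant of the correspondence between equitable partitions and fractional automorphisms [18]. Together with theorem 4.2, it shows that the node partition used in [13] is optimal for $\mathrm{LOCAL}$ on these templates.

## 6 Beyond Weisfeiler–Leman: Cycle Inequalities and Higher Levels

From $k=3$ on, the two notions can be far apart. A *fractional $K_k$-decomposition* of a graph is a nonnegative weighting of its $k$-cliques in which the cliques containing any given edge have total weight $1$.

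**Theorem 6.1.** *Let $G=(V,E)$ be a regular graph with $E\ne\emptyset$ and a fractional $K_k$-decomposition. For its homogeneous template, $\mathrm{End}_k$ has one orbit of nodes and one orbit of arcs. The lifted program (4.1) becomes*
$$
\max_\nu\ n\langle\theta_1,\nu_1\rangle+2|E|\,\langle\theta_2,\nu_{12}\rangle, \tag{6.1}
$$
*where $\nu$ ranges over the exchangeable distributions on $X^k$, and $\nu_1$ and $\nu_{12}$ are its marginals on one and two coordinates.*

The hypothesis does not require any symmetry in the usual sense.

**Theorem 6.2.** *For every $k\ge3$, there are infinitely many $k^2$-regular graphs that have a fractional $K_k$-decomposition and in which no two nodes are $\mathrm{WL}_3$-equivalent.*

On these graphs, every automorphism orbit is a single tuple, and so is every $\mathrm{WL}_l$ class for $l\ge k$. Lifting by the partitions of [5] or [15] therefore leaves the ground problem unchanged. The size of (6.1) does not depend on $n$. For $k=3$ and binary states, the whole cycle relaxation reduces to a program in four variables.

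Level $k$ is strictly tighter than level $k-1$ on these graphs. To see this, take $k-1$ states and penalize equal states across an edge. At level $k-1$, giving the distinct nodes of each tuple distinct uniformly random states incurs no penalty. At level $k$, two nodes of each $k$-clique must share a state.

## 7 Detecting Pseudo-Symmetries

### 7.1 Computing the Orbits by Linear Programming

The computation can start from any $k$-equitable partition, including the partition into single tuples. For each cell $C$, introduce a distribution $\zeta_C$ on the cells of the same length. Index maps act on cells, and hence on these distributions. Impose the constraints
$$
\zeta_{C^\sigma}=\zeta_C^\sigma\quad\text{for all }C,\sigma,\qquad
\sum_C w_j(C)\,\zeta_C(D)=w_j(D)\quad\text{for all }j,D, \tag{7.1}
$$
where the second family involves the cells of length $r_j$.

**Theorem 7.1.** *For $a\in C$ and $b\in D$, we have $a\to b$ under $\mathrm{End}_k$ if and only if (7.1) has a solution with $\zeta_C(D)>0$. For fixed $k$, given the maps $C\mapsto C^\sigma$ and the totals $w_j(C)$, the orbits and the program (4.1) can be computed in time polynomial in the size of these data. In particular, they can be computed in time polynomial in the size of the template.*

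Starting from single tuples, (7.1) has on the order of $n^{2k}$ variables, which is more than one ground problem with few states. This cost is paid once for all state spaces and parameters. It is lower if we start from the output of an earlier lifting method. For a fixed Markov logic network we can start from the orbits of the renaming group [5, Section 8.2], whose number is bounded independently of the domain size.

### 7.2 Limits of Efficient Detection

The polynomial-time result does not extend to exact MAP inference unless P = NP.

**Theorem 7.2.** *It is NP-hard to decide whether $\mathrm{End}[w,\mathcal M]$ has a single node orbit, even for homogeneous templates of 4-regular graphs.*

When there are fewer than $n$ states, $\varphi^*$ is still a lifting partition, but we do not claim that it is the coarsest. The next theorem shows that a restriction of this kind is unavoidable.

**Theorem 7.3.** *Fix $X=\{0,1\}$ and any composable outer bound. It is coNP-hard to decide whether a given partition is a lifting partition for all tied parameters. This holds even for pairwise templates on forests and for partitions that merge only two nodes.*

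By theorems 4.2 and 7.1, the same question for $\mathrm{SA}_k$ with $|X|\ge n$ is decidable in polynomial time.

## 8 Conclusion

We characterized the partitions that lift MAP inference for all state spaces and tied parameters: they are the refinements of the orbit partition of the pseudo-endomorphism monoid. For each fixed Sherali–Adams level, this optimal partition and the corresponding lifted program can be computed in polynomial time. For the cycle relaxation and above, the program can have constant size on models where automorphisms and Weisfeiler–Leman refinement give no reduction. Our results are theoretical. It remains open whether the orbits can be found by a fast combinatorial procedure, and how much additional reduction they give on models used in practice.

## 9 Proofs

**Proof of proposition 3.2.**

Use one type for each pair $(D,f)$, where $D$ is a cell of $\Delta$ and $f:X^r\to\mathbb R$. Let $w_{D,f}(a)$ be the number of $i\in D$ such that $a$ is an ordering of the scope of $\phi_i$ and $\phi_i(x)=f(x(a))$ for all $x$. Keep the finitely many types with nonzero weights. A feature with $r$ arguments is counted once for each of the $r!$ orderings of its scope. If $c_D$ is the common parameter of the cell $D$, the tables $\theta_{D,f}=c_Df/r!$ therefore give the original objective.

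Let $(\pi,\gamma)\in\mathbb A_\Delta[\mathcal F]$. If $i$ is counted in $w_{D,f}(a)$, then $\gamma(i)\in D$ and $\phi_{\gamma(i)}(x)=f(x(\pi(a)))$. Thus $\gamma(i)$ is counted in $w_{D,f}(\pi(a))$. Applying the same argument to the inverse pair gives $w_{D,f}(\pi(a))=w_{D,f}(a)$. ∎

**Proof of proposition 3.4.**

All three sets are compact and convex and contain the points $\delta^x$. For $\mathcal M$, closure under products follows from $\delta^x\delta^y=\delta^{y\circ x}$ and bilinearity. For $\mathrm{SA}_k$, condition (3.1) for $z$ and $\tau$ gives
$$
(z\tau)_{a^\sigma}=\sum_{b'}z_a^\sigma(b')\,\tau_{b'}=\sum_b z_a(b)\,\tau_{b^\sigma}=(z\tau)_a^\sigma .
$$
For the Lasserre bound we use a standard Gram vector argument (compare [19]). Write $z_{ab}(a'b')=\langle\xi_{a,a'},\xi_{b,b'}\rangle$ and $\tau_{a'b'}(tt')=\langle\eta_{a',t},\eta_{b',t'}\rangle$. The numbers $(z\tau)_{ab}(tt')$ then form the Gram matrix of the vectors $\sum_{a'}\xi_{a,a'}\otimes\eta_{a',t}$. ∎

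**Proof of theorem 3.6.**

For each pair $a\to b$, choose an element of $\mathrm{End}$ that witnesses it, and let $z$ be the average of these elements. Then $z\in\mathrm{End}$, and $z_a(b)>0$ exactly when $a\to b$. So $z$ has positive diagonal, and its closed communicating classes are the orbits. Let $e=\lim_t z^t$. It belongs to $\mathrm{End}$, which is compact and closed under products.

Part (1) is the Markov chain fact of section 2.

Part (2). By part (1), $w_j=w_je$ is a linear combination of the $p_O$. These distributions have disjoint supports, so the coefficient of $p_O$ is $w_j(O)$.

Part (3). Let $a\in O$. By (3.1), $e_{a^\sigma}=p_O^\sigma$. The support of this distribution is $O^\sigma$, which contains $a^\sigma$. Every row of $e$ is supported on recurrent tuples, so $a^\sigma$ lies in some orbit $O'$. Then $p_{O'}=e_{a^\sigma}=p_O^\sigma$, and comparing supports gives $O'=O^\sigma$.

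Part (4). By part (2), a scope of type $j$ lies in an orbit $O$ with $w_j(O)>0$, and every member of this orbit is a scope of type $j$. Now apply part (3) with injective index maps. ∎

**Proof of theorem 4.2.**

Part (1). Let $\tau$ be optimal. By composability, $e\tau$ is feasible. It is optimal because $we\tau=w\tau$. Finally, $(e\tau)_a=p_O\tau$ for all $a\in O$.

For the remaining parts, fix maps $f:V\to X$ and $g:X\to V$ such that $g\circ f$ is the identity. They exist because $|X|\ge n$. We first prove a claim.

*Claim.* Let $L_r\subset\mathbb R^{V^r}$, $1\le r\le k$, be subspaces. Let $P$ be the set of $\tau\in\mathrm{OUTER}(V,X)$ whose $r$-th block has its columns in $L_r$ for each $r$. If $P$ contains an optimal solution for every $\theta$, then some $z\in\mathrm{End}$ also has its columns in these subspaces.

The sets $\{w\tau\mid\tau\in P\}$ and $\{w\tau\mid\tau\in\mathrm{OUTER}(V,X)\}$ are compact and convex. Every linear functional has the same maximum on both, so they are equal. Hence some $\tau\in P$ satisfies $w\tau=w\delta^f$. Put $z=\tau\delta^g\in\mathrm{OUTER}(V,V)$. Then $wz=w\delta^f\delta^g=w$, so $z\in\mathrm{End}$. Each column of $z$ is a sum of columns of $\tau$, which proves the claim.

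Part (2). Partitions finer than $\varphi^*$ are lifting partitions by part (1). Conversely, suppose $\varphi$ is a lifting partition for all $\theta$. Apply the claim to the spaces of functions that are constant on each cell of $\varphi$. We obtain $z\in\mathrm{End}$ with $z_a=z_b$ for any two clusters $a,b$ in one cell. A tuple $c$ in the support of this row satisfies $a\to c$ and $b\to c$. Since $a$ and $b$ are recurrent, their orbits meet and so coincide.

Part (3). The set $Q=\{wy\mid y\in\mathrm{OUTER}(V,V)\}$ is a polytope containing $w$. Let $F$ be the face of $Q$ that has $w$ in its relative interior. Choose $\theta^0$ whose set of maximizers over $Q$ is $F$, and put $\theta^*_j(t)=\theta^0_j(g(t))$. For $\tau\in\mathrm{OUTER}(V,X)$,
$$
\langle\theta^*,w\tau\rangle=\langle\theta^0,w\tau\delta^g\rangle\le\langle\theta^0,w\rangle,
$$
with equality at $\tau=\delta^f$. So if $\tau$ is optimal, then $y=\tau\delta^g$ satisfies $wy\in F$.

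Since $w$ is in the relative interior of $F$, there are $0<\epsilon<1$ and $y'\in\mathrm{OUTER}(V,V)$ with $w=\epsilon\,wy+(1-\epsilon)\,wy'$. Thus $\epsilon y+(1-\epsilon)y'\in\mathrm{End}$, and $y_a(b)>0$ implies $a\to b$. For $a$ in an orbit $O$, the distribution $\tau_a$ is therefore supported in $\{t\mid g(t)\in O\}$. These sets are disjoint for different orbits. ∎

**Proof of theorem 4.3.**

Given a feasible $\tau$, let $\bar\tau_O=p_O\tau$, which equals $(e\tau)_a$ for each $a\in O$. Condition (3.1) for $e\tau$ and theorem 3.6(3) show that $\bar\tau$ is feasible for (4.1). The objective values agree by theorem 3.6(2).

Conversely, let $\bar\tau$ be feasible and put $\tau_a=\sum_O e_a(O)\bar\tau_O$. We have $e_{a^\sigma}=e_a^\sigma=\sum_O e_a(O)p_{O^\sigma}$. So $e_{a^\sigma}(O')$ is the sum of $e_a(O)$ over the orbits $O$ with $O^\sigma=O'$. It follows that
$$
\tau_{a^\sigma}=\sum_O e_a(O)\,\bar\tau_{O^\sigma}=\sum_O e_a(O)\,\bar\tau_O^\sigma=\tau_a^\sigma ,
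$$
so $\tau$ is feasible. Each scope $a$ lies in an orbit $O$ and has $\tau_a=\bar\tau_O$, so the objective values again agree. ∎

**Proof of theorem 4.4.**

Let $N$ be the number of orbits in $V^r$. By theorem 3.6(1), the $r$-th block of $e$ has rank $N$. Its column space contains the columns of the $r$-th block of every $e\tau$, so it is lossless.

Conversely, let $L$ be lossless. Apply the claim in the proof of theorem 4.2 with $L_r=L$ and no restriction on the other blocks. This gives $z\in\mathrm{End}$ whose $r$-th block has rank at most $\dim L$. Choose one tuple from each orbit in $V^r$. The corresponding $N$ rows of $z$ are nonzero and are supported in different orbits, so they are linearly independent. Hence $\dim L\ge N$. ∎

**Proof of theorem 4.5.**

First suppose that $\tau_a$ has full support for every scope $a$. The same then holds for $e\tau$, since the orbit of a scope consists of scopes. The function $h(\lambda)=J(e\tau+\lambda(\tau-e\tau))$ is concave on $[0,1]$. By theorem 3.6(2),
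$$
h'(0)=\sum_j\ \sum_{O:\,w_j(O)>0}w_j(O)\,\Big\langle\nabla g_j(p_O\tau),\ \sum_{a\in O}p_O(a)\,(\tau_a-p_O\tau)\Big\rangle=0 .
$$
Therefore $J(\tau)=h(1)\le h(0)=J(e\tau)$. For general $\tau$, mix it with the marginals of the uniform distribution on assignments, and let the mixing weight tend to zero. The inequality persists by continuity. ∎

**Proof of theorem 4.6.**

Automorphisms preserve $\mathcal F(\cdot\mid\theta)$, which gives one direction. For the other, suppose $a$ and $b$ always have equal marginals, and let $f:V\to X$ be injective. Then for all $\theta$,
$$
\sum_{x:\,x(a)=f(a)}\exp\langle\theta,w\delta^x\rangle=\sum_{x:\,x(b)=f(a)}\exp\langle\theta,w\delta^x\rangle .
$$
Exponentials of distinct linear forms are linearly independent, and $x=f$ occurs on the left. Hence some $x$ satisfies $x(b)=f(a)$ and $w\delta^x=w\delta^f$.

Every node lies in a scope, so the states that occur in the supports of the measures $w_j\delta^x$ are exactly those in $x(V)$. Thus $x(V)=f(V)$, and $\pi=f^{-1}\circ x$ is a permutation of $V$. From $w\delta^\pi\delta^f=w\delta^f$ and the injectivity of $f$, we get $w\delta^\pi=w$. So $\pi\in\mathbb A[w]$ and $\pi(b)=a$. ∎

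**Proof of proposition 5.2.**

In both cases the weights are constant on cells. Index maps commute with permutations of $V$. They therefore send a group orbit onto a group orbit, and its uniform distribution to an invariant distribution, which must be uniform.

For the $\mathrm{WL}_l$ classes, write an index map as a composition of reorderings, deletions of the last entry, and repetitions of an entry, through tuples of length at most $k$. Reorderings and repetitions send a class bijectively onto a class. In a finite structure, each class $C$ is defined by a single formula. Applying a counting quantifier to this formula shows that equivalent tuples have equally many extensions by one entry in $C$. Hence deleting the last entry sends $u_C$ to the uniform distribution on a class.

Given a $k$-equitable partition, put $z_a=u_C$ for $a\in C$. By definition 5.1, $z$ satisfies (3.1) and $wz=w$. So $z\in\mathrm{End}_k$, and $a\to b$ for all $a,b$ in one cell. An orbit that meets a cell therefore contains it. ∎

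**Proof of theorem 5.3.**

By theorem 3.6(2), $p_O$ is uniform for every orbit of nodes or arcs. Let $O$ be an arc orbit. By theorem 3.6(3), its tails form a node orbit $O'$, its heads form a node orbit $O''$, and every node of $O'$ is the tail of exactly $|O|/|O'|$ arcs of $O$. Summing over the arc orbits from $O'$ to $O''$ shows that the node orbits form an equitable partition. This partition is thus finer than the coarsest equitable partition. The reverse refinement is proposition 5.2 with $l=2$. ∎

**Proof of theorem 6.1.**

Choose a $k$-clique with probability proportional to its weight, and list it in uniformly random order as $y=(y_1,\dots,y_k)$. The law of $y$ is exchangeable, and $(y_1,y_2)$ is a uniform arc. Since $G$ is regular, $y_1$ is a uniform node.

For a tuple $a$ with $r$ distinct nodes, replace these nodes by $y_1,\dots,y_r$, and let $z_a$ be the law of the resulting tuple. By exchangeability, this law does not depend on the order of replacement, and (3.1) holds. Each node goes to a uniform node and each arc to a uniform arc, so $z\in\mathrm{End}_k$.

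The row $z_a$ depends only on the pattern of equalities among the entries of $a$. Two recurrent tuples with the same pattern thus reach a common tuple, and so lie in the same orbit. In particular there is one node orbit and one arc orbit.

Let $c$ be an ordered $k$-clique. If $c\to b$, then $c^\sigma\to b^\sigma$ for all $\sigma$. Arcs reach only arcs, so $b$ is also an ordered clique. Taking $b$ in the support of $e_c$ gives an orbit $O_0$ that consists of ordered $k$-cliques. The orbits $O_0^\sigma$ realize every pattern of equalities, so there are no other orbits. Moreover $O_0^\sigma=O_0$ when $\sigma$ is a permutation.

A feasible point of (4.1) is therefore determined by $\nu=\bar\tau_{O_0}$, which must be exchangeable. Conversely, if $\nu$ is exchangeable, then $\nu^\sigma$ depends only on the pattern of equalities of $\sigma$. So $\bar\tau_{O_0^\sigma}=\nu^\sigma$ is well defined and feasible. The total node and arc weights are $n$ and $2|E|$, which gives (6.1). ∎

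**Proof of theorem 6.2.**

We use two facts about a uniformly random labeled $k$-regular graph, for fixed $k\ge3$ and $n\to\infty$ with $kn$ even. The *distance sequence* of a node lists the number of nodes at each distance from it. With probability tending to $1$, all nodes have different distance sequences [4]. With probability bounded away from $0$, the girth is at least $7$ [23]. Hence infinitely many $k$-regular graphs $\Gamma$ have both properties.

Let $G$ join two nodes when their distance in $\Gamma$ is $1$ or $2$. Then $G$ is regular of degree $k+k(k-1)=k^2$.

For each node $v$, its closed neighborhood in $\Gamma$ is a clique of $G$ with $k+1$ nodes. Give weight $\alpha=k/(2k-2)$ to the $k$-subset that omits $v$, and weight $\beta=1/(2k-2)$ to each of the other $k$-subsets. An edge of $\Gamma$ lies only in the closed neighborhoods of its two ends, and receives weight $2(k-1)\beta=1$. A pair at distance $2$ lies only in the closed neighborhood of its unique common neighbor, and receives weight $\alpha+(k-2)\beta=1$. This is a fractional $K_k$-decomposition of $G$.

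Since the girth is at least $7$, the ends of an edge of $\Gamma$ have exactly $2(k-1)$ common neighbors in $G$, namely their other neighbors in $\Gamma$. A pair at distance $2$ has exactly $k-1$, namely the middle node and its other neighbors in $\Gamma$. Adjacency in $\Gamma$ is therefore definable in $G$ by a counting formula with three variables. By reusing variables, so are the relation "distance at most $i$ in $\Gamma$" and each entry of the distance sequence. Hence no two nodes of $G$ are $\mathrm{WL}_3$-equivalent. ∎

**Proof of theorem 7.1.**

Given a solution $\zeta$ of (7.1), put $z_a=\sum_D\zeta_C(D)u_D$ for $a\in C$. Then
$$
z_a^\sigma=\sum_D\zeta_C(D)\,u_{D^\sigma}=z_{a^\sigma},\qquad
w_jz=\sum_D w_j(D)\,u_D=w_j .
$$
So $z\in\mathrm{End}_k$, and $\zeta_C(D)>0$ implies $a\to b$ for all $a\in C$ and $b\in D$.

Conversely, given $z\in\mathrm{End}_k$, put $\zeta_C(D)=(u_Cz)(D)$. The identity $u_{C^\sigma}z=u_C^\sigma z=(u_Cz)^\sigma$ gives the first family of constraints. The identity $\sum_C w_j(C)u_Cz=w_jz=w_j$ gives the second. If $z_a(b)>0$ with $a\in C$ and $b\in D$, then $\zeta_C(D)>0$.

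We can thus determine the relation $\to$ by maximizing each variable $\zeta_C(D)$ subject to (7.1). The orbits correspond to the strongly connected components with no outgoing arc in the resulting directed graph on cells. The maps $O\mapsto O^\sigma$ and the totals $w_j(O)$ are read off from those of the cells. ∎

**Proof of theorem 7.2.**

It is NP-complete to decide whether a cubic graph $H$ is 3-edge-colorable [10]. Let $G$ be the line graph of the disjoint union of $H$ and $K_4$. It is 4-regular, and its edges are partitioned into triangles, one for each node of $H$ or $K_4$. The line graph of $K_4$ is 3-colorable.

If $H$ is 3-edge-colorable, then $G$ has a proper 3-coloring $\chi$. Choose a triangle of the partition uniformly, order it uniformly as $(y_1,y_2,y_3)$, and map each node $v$ to $y_{\chi(v)}$. Each node goes to a uniform node and each arc to a uniform arc. The marginals of this random map lie in $\mathrm{End}[w,\mathcal M]$, and there is a single node orbit.

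Conversely, an element $z\in\mathrm{End}[w,\mathcal M]$ is a convex combination of points $\delta^x$. The equation $w_2z=w_2$ forces each $x$ with positive coefficient to send arcs to arcs. If there is a single node orbit, then for each component of the line graph of $H$, some such $x$ sends one of its nodes into the line graph of $K_4$. By connectivity, $x$ sends the whole component there, so the component is 3-colorable. Hence $H$ is 3-edge-colorable. ∎

**Proof of theorem 7.3.**

On a forest, locally consistent node and edge marginals are the marginals of a distribution [22]. All the outer bounds therefore agree on the clusters, and on the clusters each optimal solution is a mixture of MAP assignments.

We reduce from graph 3-colorability. Let $H$ be a graph with at least one edge, and repeat edges in its edge list until their number $m$ is a power of two. We construct a forest with two roots $u,v$ such that merging $u$ and $v$ gives a lifting partition for all $\theta$ exactly when $H$ is not 3-colorable.

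*Construction.* We build rooted trees with typed factors using three operations.

- For a node $i$ of $H$, the tree $[i]$ is a single node carrying a unary factor of type $i$.
- The tree $A+B$ is obtained from disjoint copies of $A$ and $B$ by identifying their roots and adding the unary weights there.
- The tree $F_\lambda(A)$ has a new root, joined to the root of $A$ by a pairwise factor of type $\lambda$ whose first argument is the new root.

Let $0$ denote a pairwise type. For each listed edge $ij$ of $H$, form the pair of trees
$$
\big(F_0([i]+[i])+F_0([j]+[j]),\ \ F_0([i]+[j])+F_0([i]+[j])\big). \tag{9.1}
$$
To *combine* two pairs $(A,B)$ and $(C,D)$, take a new pairwise type $\lambda$ and form
$$
\big(F_\lambda(A+C)+F_\lambda(B+D),\ \ F_\lambda(A+D)+F_\lambda(B+C)\big). \tag{9.2}
$$
Combine the $m$ pairs two at a time in $\log_2m$ rounds. A round takes trees of size at most $S$ to trees of size at most $4S$, so the final trees have at most $3m^2$ nodes each. The template is their disjoint union, with a unary factor of one further type added at both roots $u$ and $v$.

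*Gaps.* Given $\theta$, the *gap* of a rooted tree is its best score with the root in state $1$ minus its best score with the root in state $0$. Gaps add under $+$. The gap $h_i$ of $[i]$ can be any real number. The operation $F_\lambda$ turns a gap $h$ into
$$
c_\lambda(h)=\max\{\theta_\lambda(1,0),\theta_\lambda(1,1)+h\}-\max\{\theta_\lambda(0,0),\theta_\lambda(0,1)+h\}.
$$
This function is continuous and piecewise affine, with at most two breakpoints. For any $\alpha$ and $\beta$, a suitable table gives
$$
c_\lambda(h)=\max\{0,h-\alpha\}-\max\{0,h-\beta\}. \tag{9.3}
$$

Call a pair *balanced* if its two gaps are equal. If the final pair is balanced, some MAP assignment gives $u$ and $v$ the same state. If it is not, the last unary table can be chosen to make one gap positive and the other negative, and then $\tau_u\ne\tau_v$ in every optimal solution. So merging $u$ and $v$ gives a lifting partition for all $\theta$ exactly when the final pair is balanced for all $\theta$.

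*Suppose $H$ is not 3-colorable.* For any $\theta$, cover $\mathbb R$ by three intervals on each of which $c_0$ is affine. Some edge $ij$ has $2h_i$ and $2h_j$ in the same interval. Then $c_0(2h_i)+c_0(2h_j)=2c_0(h_i+h_j)$, so its pair (9.1) is balanced. By (9.2), combining a balanced pair with any other pair gives a balanced pair. Hence the final pair is balanced.

*Suppose $H$ is 3-colorable.* Set $2h_i$ to $-1$, $\tfrac12$ or $3$ according to the color of $i$. Take $c_0$ as in (9.3), with $\alpha=0$ and $\beta=1$. For the three possible pairs of colors, the gaps in (9.1) are $(\tfrac12,0)$, $(\tfrac32,2)$ and $(1,2)$. So no initial pair is balanced.

Choose the remaining pairwise tables in the order of construction. When two unbalanced pairs are combined, exactly one of the trees $A+C$, $B+D$, $A+D$, $B+C$ has the largest gap. In (9.3), take $\alpha$ strictly between the largest and the second largest of these gaps, and take $\beta$ above the largest. Exactly one of the four terms in (9.2) then has a nonzero gap, so the new pair is unbalanced. By induction, the final pair is unbalanced. ∎
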